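# The Memory Cost of Adaptation in One-Pass Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that reads its data once must decide what to store before it knows how regular the regression function is. We determine, up to logarithmic factors, the memory needed to attain the minimax rates simultaneously over any compact family of Besov classes. The result holds in every dimension, for every $L_p$ loss with $2\le p<\infty$, and for an unknown design density. One algorithm, which inspects random samples of the differences between successive fits, has optimal memory on every class of the family. Adaptation can have a polynomial cost even under the $L_2$ loss. For instance, a learner that is rate-optimal for univariate functions of bounded variation needs about $N^{1/3}$ bits on $N$ samples even when the regression function is zero.

## 1 Introduction

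Data streams are often too long to be stored, so a learner has to summarize them as they arrive. In nonparametric regression, the right size of the summary depends on the regularity of the target. This regularity is rarely known, and a discarded sample cannot be consulted again. Our purpose is to find how much memory is needed to learn at the optimal rate without knowing it.

For known smoothness, one-pass estimators with optimal risk and nearly minimal memory were constructed by Zhang and Simon [20] and Quan and Lin [16], and for the uniform norm by Maran and Restelli [15]. For unknown smoothness, rolling validation [19] selects among online estimators that run side by side. These results leave three questions open. First, running all candidates spends the memory of the largest model on every target, and it is unclear when this can be avoided. Second, the lower bounds above concern one known class and are of the order of the length of the answer, so they cannot reveal a cost of adaptation. Third, they do not cover spatially inhomogeneous classes, such as functions of bounded variation, where the learner must also find out where the target is irregular.

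The analogous question for communication has received more attention. For one-round protocols, Szabó and van Zanten [18] showed that adaptation with minimal communication is possible on a limited range of smoothness in $L_2$ and is impossible in $L_\infty$. Cai and Wei [4] found the exact one-round cost in $L_2$ for Besov classes with integrability index at least two, and Kal et al. [11] enlarged the range of free adaptation by a second round. In these models every machine has unlimited access to its own data, so the results do not determine the memory of a one-pass learner.

This paper answers the three questions. The optimal memory is the sum of two explicit quantities. The first is the cost of *detecting* an irregularity that some class of the family obliges the learner to recover, and it is paid even on the zero function. The second is the cost of *locating* such irregularities when they are present. We give an algorithm attaining this sum and prove a matching lower bound for all randomized one-pass learners. To our knowledge, this is the first characterization of the memory cost of adaptation on the Besov scale. It includes classes of discontinuous functions, for which we prove a lower bound on detecting many hidden bumps at once.

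## 2 Adaptive One-Pass Regression with Sampled Differences

This section introduces the learning problem, the two memory costs and the algorithm.

### 2.1 One-pass regression and adaptation

Let $(x_t,y_t)$, $t=1,\dots,N$, be drawn independently from a distribution $\rho$ on $[0,1)^s\times\mathbb R$, and let $f_\rho(x)=E[y|x]$. We fix $2\le p<\infty$, measure errors in the Lebesgue norm $\|\cdot\|_p$, and write $\ell=\log N$.

**Assumption 1.** We have $|y|\le1$, and $x$ has an unknown density with values in $[1/\kappa,\kappa]$, where $\kappa\geq1$ is known.

A *one-pass learner* keeps a binary string $W_t$, with $W_0$ empty, and computes
$$W_t=U_t(W_{t-1},x_t,y_t,\xi),\qquad \hat f=V(W_N,\xi).$$
Here $U_t$ and $V$ are arbitrary measurable maps and $\xi$ is an independent random seed. Its memory is $\operatorname{Mem}(\rho)=E\max_t|W_t|$, where $|W_t|$ is the length of $W_t$.

An index $\nu=(\alpha,q)$ stands for $s\alpha$ derivatives in $L_q$, in the sense made precise in Assumption 2. The learner is given a nonempty family
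$$\mathcal I\subset[\alpha_0,\alpha_1]\times[1,\infty],\qquad \alpha_0>0,$$
which is compact in the coordinates $(\alpha,1/q)$. It is not told which index applies. Put $\beta=\alpha-1/q+1/p$, $K_\nu=N^{1/(2\alpha+1)}$ and $\varepsilon_\nu=N^{-\theta}$, where
$$\theta=\min\Big\{\frac{\alpha}{2\alpha+1},\theta'\Big\},\qquad 
\theta'=\begin{cases}\beta/(2\beta+1-2/p),&\alpha q\ge1,\\ \alpha q/p,&\alpha q<1.\end{cases}\tag{1}$$
The first term attains the minimum exactly when $q(2\alpha+1)\ge p$. Up to logarithms, $\varepsilon_\nu$ is the classical minimax rate for bounded Besov functions without memory constraints [5, 8, 13].

### 2.2 Successive differences and patterns

For $d\in\mathbb D=\{1,2^s,2^{2s},\dots\}$, let $\Lambda_d$ be the partition of $[0,1)^s$ into $d$ equal dyadic cells. Fix an integer $r>s\alpha_1$. For a cell $I$, let $f_I$ be the population least squares fit on $I$ by a polynomial of degree less than $r$, extended by zero. Define
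$$f_d=\sum_{I\in\Lambda_d}f_I,\qquad g_I=(f_{2^sd}-f_d)\mathbf 1_I,\qquad \Delta_I=\|g_I\|_\infty/C_0\qquad(I\in\Lambda_d).$$
The constant $C_0=C_0(s,r,\kappa)$ is chosen so that $\Delta_I\le1$. Let $w_d(t)$ be the fraction of cells $I\in\Lambda_d$ with $\Delta_I\ge t$, and let $\sigma_d=\sqrt{d/N}$ be the noise level at resolution $d$.

A *probe* of $I$ estimates $g_I$ from the samples that fall in $I$ during a window of the stream. Let $I'$ be $I$ or one of its $2^s$ children. Let $\varphi_{I'}$ be a basis of the polynomials of degree less than $r$, orthonormal for the uniform probability on $I'$ and extended by zero. The probe computes the averages $\hat G$ of $\varphi_{I'}\varphi_{I'}^T$ and $\hat b$ of $y\varphi_{I'}$ over the samples in $I$, rounding each summand entrywise to a multiple of $1/N$. With $c_0=2^{-s}\kappa^{-2}$, it sets
$$\hat f_{I'}=\varphi_{I'}^T\hat G^{-1}\hat b\quad\text{if }\hat G\succeq (c_0/2)\,\mathrm{Id}.$$
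Otherwise, or if there are no samples, it sets $\hat f_{I'}=0$. Then $\hat g_I$ is the sum of the fits on the children minus $\hat f_I$, and $\hat\Delta_I=\|\hat g_I\|_\infty/C_0$. A probe occupies $O(\ell)$ bits.

A *pattern* $\pi=(d,\delta,w)$ describes differences of height $\delta$ on a fraction $w$ of $d$ cells. We allow positive real coordinates and define
$$\begin{aligned}
\mathcal P&=\{\pi:\ \sigma_d\le\delta\le1,\ \ 1/d\le w\le1\},\\
\mathcal P_\nu&=\{\pi\in\mathcal P:\ \delta w^{1/q}d^\alpha\le1\},\\
\mathcal M_\nu&=\{\pi\in\mathcal P_\nu:\ \delta w^{1/p}\ge\varepsilon_\nu\}.
\end{aligned}\tag{2}$$
The patterns in $\mathcal P_\nu$ can occur under regularity $\nu$. Those in $\mathcal M_\nu$ are, in addition, too large to be ignored at accuracy $\varepsilon_\nu$.

Recognizing height $\delta$ in one cell takes a window of about $d/\delta^2$ samples. Locating a pattern calls for probing all $d$ cells, whereas detecting it calls for probing about $1/w$ random cells. Since memory can be reused between windows, this suggests the costs
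$$\mathsf D(\pi)=\frac{d}{N\delta^2w},\qquad \mathsf L(\pi)=\frac{d^2}{N\delta^2}.$$
Accordingly, we set
$$D(\mu)=\max_{\pi\in\mathcal M_\mu}\mathsf D(\pi),\qquad D_{\mathcal I}=\max_{\mu\in\mathcal I}D(\mu),\qquad L_{\mathcal I}(\nu)=\max_{\mu\in\mathcal I}\ \max_{\pi\in\mathcal M_\mu\cap\mathcal P_\nu}\mathsf L(\pi).\tag{3}$$
All these sets contain $(1,1,1)$. After taking logarithms to base $N$, each maximum over $\pi$ is a linear program in three variables that does not depend on $N$.

### 2.3 The algorithm

We call the algorithm one-pass regression with sampled differences (SD-OPR). Its *levels* are the $d\in\mathbb D$ with $\exp(\ell^{2/3})\le d\le N/\ell^2$. The smallest and largest are denoted by $d_0$ and $d_1$. Its *heights* at level $d$ are the numbers $\delta=a\sigma_d\le1$ with $a\in\{A,2A,4A,\dots\}$, where $A=A(s,r,\kappa)\ge2$ is a large constant.

For each such pair $(d,\delta)$, let $w^*$ be the smallest $w\in[1/d,1]$ for which some $\mu=(\alpha,q)\in\mathcal I$ satisfies
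$$\delta w^{1/q}d^\alpha\le\ell,\qquad \delta w^{1/p}\ge\varepsilon_\mu/\ell^2.\tag{4}$$
Set $w^*=\infty$ if there is none, and put $\tau=\max\{w^*,e^{-a}\}$. These numbers do not depend on the data.

The stream is divided into three parts of length $\lfloor N/3\rfloor$. A *sweep* at $(d,\delta)$ cuts one part into $J=\max\{1,\lfloor a^2/\ell^2\rfloor\}$ equal windows, discarding any remainder. It assigns each cell of $\Lambda_d$ to one window, with at most $\lceil d/J\rceil$ cells per window, and probes the cell there. The cell *fires* if $\hat\Delta_I\ge\delta$. The probe is erased when its window ends.

- *Step 1. Detection.* On the first part, run in parallel the sweeps of all pairs with $w^*<\infty$. In each sweep, probe every cell independently only with probability $u=\min\{1,\ell^2/(d\tau)\}$. *Flag* the pair if at least $ud\tau/2$ cells fire.

- *Step 2. Location.* Let $\lambda_d$ be the smallest flagged height at level $d$. On the second part, run the full sweeps at $(d,\lambda_d)$ in parallel and store the sets $\mathcal T_d$ of cells that fire. If no height is flagged, set $\lambda_d=\infty$ and $\mathcal T_d=\varnothing$.

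- *Step 3. Estimation.* Using the third part as one window, probe the cells of $\Lambda_{d_0}$ and all stored cells. Output
$$\hat f=\sum_{I\in\Lambda_{d_0}}\hat f_I+\sum_d\sum_{I\in\mathcal T_d}\hat g_I.$$

Several ingredients are known. Tuning by comparison of estimates is the Lepskii principle [12], and a version based on compressed differences of successive estimates appears in [14]. Thresholding local polynomial differences was studied in [2]. Estimating the sizes of level sets by subsampling comes from frequency moment estimation [9]. The term $e^{-a}$ in $\tau$ lowers the threshold only when many cells carry signal, as in false discovery rate thresholding [1]. The term $w^*$ controls the memory: a full sweep is run only after a pattern that requires it has been detected.

## 3 Theoretical Guarantees

Let $V_d$ be the space of piecewise polynomials of degree less than $r$ on $\Lambda_d$, and fix $R>0$.

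**Assumption 2.** For $\nu=(\alpha,q)$, we have $\inf_{g\in V_d}\|f_\rho-g\|_q\le Rd^{-\alpha}$ for all $d\in\mathbb D$.

Let $\mathcal F_\nu$ be the set of distributions satisfying Assumptions 1 and 2. With a suitable $R$, Assumption 2 holds on any ball of the Besov space $B^{s\alpha}_{q,\infty}$ [6]. With $\nu=(1/s,1)$, it holds for functions of bounded total variation. Our lower bounds use smooth functions lying in these balls, so the results apply to the balls as well.

**Theorem 1.** *Let $N$ be sufficiently large.*

*(a) For every $\nu\in\mathcal I$ and $\rho\in\mathcal F_\nu$, SD-OPR satisfies*
$$E\|\hat f-f_\rho\|_p\le C\ell^2\varepsilon_\nu,\qquad \operatorname{Mem}(\rho)\le\ell^{C}\big(D_{\mathcal I}+L_{\mathcal I}(\nu)\big).$$
*If $q(2\alpha+1)>p$, its risk is at most $C_\nu N^{-\alpha/(2\alpha+1)}$. If $f_\rho=0$, its memory is at most $N^{o(1)}D_{\mathcal I}$.*

*(b) Fix $b\ge0$. Suppose that a one-pass learner has risk at most $\ell^b\varepsilon_\mu$ on $\mathcal F_\mu$ for every $\mu\in\mathcal I$. Then, for every $\nu\in\mathcal I$,*
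$$\sup_{\rho\in\mathcal F_\nu}\operatorname{Mem}(\rho)\ge\ell^{-C}\big(D_{\mathcal I}+L_{\mathcal I}(\nu)\big).$$
*Moreover, $1+\operatorname{Mem}(\rho_0)\ge\ell^{-C}D_{\mathcal I}$, where under $\rho_0$ the input is uniform and the output is an independent fair sign.*

*The constant $C$ depends only on $s,r,p,\kappa,R,\alpha_0,\alpha_1$ and, in (b), on $b$. The constant $C_\nu$ also depends on $\nu$.*

Thus one learner has optimal memory on all classes at once, and no saving on one class can be bought by spending more on another. The next proposition evaluates the costs.

**Proposition 1.** *Put $\chi=\chi'=2+(2-2/p)/\beta$ if $\alpha q\ge1$. Put $\chi=p+p/(\alpha q)$ and $\chi'=2p/(\alpha q)$ if $\alpha q<1$.*

*(i) We have*
$$D(\nu)=\max\{1,\varepsilon_\nu^{-\chi}/N\},\qquad 
L_{\{\nu\}}(\nu)=\frac{\max\{\varepsilon_\nu^{-2-2/\alpha},\varepsilon_\nu^{-\chi'}\}}{N}\ge N\varepsilon_\nu^2\ge K_\nu.$$

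*(ii) We have $D(\nu)=1$ if and only if $\alpha(p-2)+p/q\le1$.*

*(iii) If $\alpha q\ge1$ throughout $\mathcal I$, then $\max\{D_{\mathcal I},L_{\mathcal I}(\nu)\}=\max\{D_{\mathcal I},K_\nu\}$ for all $\nu\in\mathcal I$.*

The table lists some cases, with logarithms omitted. The last column is the memory that optimality on the class forces on the zero function, and hence on every other class.

| Class | Loss | Memory if the class is known | $D(\nu)$ |
|---|---|---|---|
| $q\ge2$ (Sobolev, Hölder) | $L_2$ | $N^{1/(2\alpha+1)}$ | $1$ |
| $q=p$, $\alpha p\ge1$ | $L_p$ | $N^{1/(2\alpha+1)}$ | $N^{(1-2/p)/(2\alpha+1)}$ |
| $q=1$, $\alpha\ge1$ | $L_2$ | $N^{1/(2\alpha+1)}$ | $N^{1/(4\alpha^2-1)}$ |
| Bounded variation, $s\ge2$ | $L_2$ | $N$ | $N^{1/s}$ |

Compared with [16, 20], Theorem 1 shows that for Sobolev classes with $\alpha\geq 1/2$ under the $L_2$ loss, the order of memory obtained there is attainable without knowing the smoothness. It also shows how special this case is. Univariate Lipschitz functions and univariate functions of bounded variation have the same $L_2$ rate $N^{-1/3}$, and both need $N^{1/3}$ bits when the class is known. Yet $D(\nu)=1$ for the former and $D(\nu)=N^{1/3}$ for the latter. The growth of $D(\nu)$ with $p$ in the second row is a quantitative counterpart, for memory, of the contrast between $L_2$ and $L_\infty$ in [18].

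**Remark 1.** Without the condition in Proposition 1(iii), adaptation can cost more than detection. Take $s=p=2$ and $\mathcal I=\{(1/2,1),\nu\}$ with $\nu=(1/3,2)$. Then $L_{\{\nu\}}(\nu)=N^{3/5}$ and $D_{\mathcal I}=N^{1/2}$. A pattern in $\mathcal M_{(1/2,1)}\cap\mathcal P_\nu$ has $N^{-1/4}\le\delta w^{1/2}\le d^{-1/3}$, so $\mathsf L\le d\le N^{3/4}$. Equality holds at $(N^{3/4},N^{-1/8},N^{-1/4})$. The optimal memory on $\mathcal F_\nu$ is therefore of order $N^{3/4}$.

**Remark 2.** We have not determined the logarithmic factors in the memory, nor those in the risk when $q(2\alpha+1)\le p$. The theorem concerns one pass with a known horizon $N$, and it does not cover $p<2$ or $p=\infty$.

## 4 Proofs

Throughout, $N$ is large and $c,C>0$ may change from line to line. A quantity is *negligible* if it is smaller than every power of $1/N$, uniformly in $\rho$ and $\nu$.

The main point of the lower bound is to separate two time scales. Within a window of $d$ samples, we show that a typical function with many bumps barely changes the transition law of the learner. We then add up these changes along the trajectory generated by the zero function. This avoids having to control what the learner does after finding a bump.

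### 4.1 Patterns and local fits

*Proof of Proposition 1.* Write $\varepsilon=\varepsilon_\nu$ and consider
$$\pi^{\rm den}=(\varepsilon^{-1/\alpha},\varepsilon,1),\qquad
\pi^{\rm sp}=\begin{cases}(\varepsilon^{-1/\beta},\varepsilon^{1-1/(p\beta)},\varepsilon^{1/\beta}),&\alpha q\ge1,\\(\varepsilon^{-p/(\alpha q)},1,\varepsilon^p),&\alpha q<1.\end{cases}$$
Both satisfy $\delta w^{1/q}d^\alpha=1$, $\delta w^{1/p}=\varepsilon$, $\delta\le1$ and $1/d\le w\le1$. The condition $\sigma_d\le\delta$ reads $\theta\le\alpha/(2\alpha+1)$ for the first and $\theta\le\theta'$ for the second. So both belong to $\mathcal M_\nu$, and at least one has $\delta=\sigma_d$. That one has $\mathsf D=1/w\ge1$ and $\mathsf L=N\delta^2\ge N\varepsilon^2\ge K_\nu$.

Every $\pi\in\mathcal M_\nu$ satisfies
$$\delta\ge\varepsilon w^{-1/p},\qquad d^\alpha\le w^{1/p-1/q}/\varepsilon.$$
Combining these with $d\ge1/w$ if $\alpha q\ge1$, and with $\delta\le1$ otherwise, gives $w\ge w^{\rm sp}$. Hence $\mathsf D$ and $\mathsf L$ are bounded by monomials in $w\in[w^{\rm sp},1]$, whose endpoint values are attained at $\pi^{\rm sp}$ and $\pi^{\rm den}$. Evaluating there and using $\mathsf D(\pi^{\rm den})\le1$ proves (i).

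The monomial for $\mathsf D$ is $\mathsf D(\pi^{\rm den})w^{-\gamma}$, where $\alpha p\gamma=\alpha(p-2)+p/q-1$. If $q(2\alpha+1)\ge p$, then $\mathsf D(\pi^{\rm den})=1$, so $D(\nu)=1$ exactly when $\gamma\le0$. Otherwise $\gamma>0$ and $\mathsf D(\pi^{\rm sp})=1/w^{\rm sp}>1$. This proves (ii).

Under the condition in (iii), part (i) gives $L_{\{\mu\}}(\mu)\le\max\{K_\mu,D_{\mathcal I}\}$ for all $\mu\in\mathcal I$. Let $\pi\in\mathcal M_\mu\cap\mathcal P_\nu$. If $\varepsilon_\mu\ge\varepsilon_\nu$, then $\pi\in\mathcal M_\nu$. If not, then $K_\mu\le N\varepsilon_\mu^2\le N\varepsilon_\nu^2\le L_{\{\nu\}}(\nu)$. In both cases $\mathsf L(\pi)\le\max\{K_\nu,D_{\mathcal I}\}$. Since $L_{\mathcal I}(\nu)\ge K_\nu$, (iii) follows. ∎

The set $\mathcal M_\mu\cap\mathcal P_\nu$ is defined by seven monomial inequalities: four for $\mathcal P$, two regularity constraints and one size constraint. Logarithmic changes in them are harmless.

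**Lemma 1.** *Fix $k\ge0$ and let $\mu,\nu\in\mathcal I$. Suppose that $\pi\in\mathcal P$ satisfies the other three inequalities up to a factor $\ell^k$. Then some $\pi'=(d',\delta',w')$ with $d'\in\mathbb D$ satisfies all seven with a factor $\ell^k$ to spare, and its coordinates are within a factor $\ell^{C(k+1)}$ of those of $\pi$.*

*Proof.* The exponents in (1) are bounded away from zero, uniformly over $[\alpha_0,\alpha_1]\times[1,\infty]$. Hence, for a small constant $\eta>0$, the pattern
$$\pi_0=(N^{2\eta},N^{-(2\alpha_1+1)\eta},N^{-\eta})$$
satisfies all seven inequalities with a factor $N^\eta$ to spare. Choose $t$ with $N^{\eta t}=\ell^{2k+1}$. The coordinatewise product $\pi^{1-t}\pi_0^t$ has a factor $\ell^{k+1}$ to spare. Coordinates of patterns in $\mathcal P$ lie in $[1/N,N]$, so each has changed by a factor at most $N^{2t}=\ell^{(4k+2)/\eta}$. Rounding the first coordinate to $\mathbb D$ costs only a constant factor. ∎

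**Lemma 2.** *Under Assumption 1, all $f_I,g_I,\hat f_I,\hat g_I$ are bounded by a constant. Given that a probe receives $T$ samples,*
$$P\big(\|\hat f_I-f_I\|_\infty+\|\hat g_I-g_I\|_\infty\ge t\big)\le Ce^{-cTt^2},\qquad t>0.\tag{5}$$
*If $\rho\in\mathcal F_\nu$, then, with the usual convention for $q=\infty$,*
$$\|f_\rho-f_d\|_q\le Cd^{-\alpha},\qquad\Big(\frac1d\sum_{I\in\Lambda_d}\Delta_I^q\Big)^{1/q}\le Cd^{-\alpha}.\tag{6}$$

*Proof.* Let $G$ and $\bar b$ be the expectations of $\varphi_{I'}\varphi_{I'}^T$ and $y\varphi_{I'}$ given $x\in I$. Then $|\varphi_{I'}|\le C$, $G\succeq c_0\mathrm{Id}$ and $f_{I'}=\varphi_{I'}^TG^{-1}\bar b$, which gives boundedness. We also have
$$\|\hat f_{I'}-f_{I'}\|_\infty\le C\big(\|\hat G-G\|+|\hat b-\bar b|\big).$$
If $\hat G\succeq(c_0/2)\mathrm{Id}$, this follows from $\hat G^{-1}-G^{-1}=\hat G^{-1}(G-\hat G)G^{-1}$. Otherwise it holds because $\|\hat G-G\|\ge c_0/2$. Hoeffding's inequality now gives (5), since the rounding error is at most $C/N\le C/\sqrt T$.

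The map $f_\rho\mapsto f_I$ is linear, reproduces polynomials, and has an integral kernel on $I\times I$ bounded by $Cd$. Thus $f_\rho\mapsto f_d$ is a projection onto $V_d$ with bounded $L_q$ norm, which gives the first part of (6). The second follows from the equivalence of norms on piecewise polynomials, in the form $\|g_I\|_\infty\le Cd^{1/q}\|g_I\|_q$. ∎

### 4.2 Risk and memory of SD-OPR

Consider a sweep at $(d,a\sigma_d)$ and condition on which cell of $\Lambda_d$ contains each sample. Probes of different cells are then independent. Since $J\le N/(d\ell^2)$, Chernoff's bound shows that, except with negligible probability, every cell receives at least $cN/(Jd)$ samples in its window. For such counts, (5) gives
$$\begin{aligned}
P(I\text{ fires})&\le Ce^{-c\min\{a,\ell\}^2}&&\text{if }\Delta_I<\delta/2,\\
P(I\text{ does not fire})&\le Ce^{-c\min\{\Delta_I/\sigma_d,\ell\}^2}&&\text{if }\Delta_I\ge2\delta.
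\end{aligned}\tag{7}$$
We choose $A$ so that $Ce^{-ca^2}\le e^{-a}/8$ for $a\ge A$. As $\tau\ge\max\{e^{-a},1/N\}$, both probabilities are then at most $\tau/8$.

**Lemma 3.** *Except with negligible probability, the following hold for all pairs $(d,\delta)$. If $w_d(2\delta)\ge\tau$, the pair is flagged. If the pair is flagged, then $w_d(\delta/2)\ge\tau/8$.*

*Proof.* There is nothing to prove when $w^*=\infty$. Otherwise $\tau\le1$, and we let $\Sigma$ be the number of cells that fire in Step 1.

Suppose that $d\tau\ge\ell^2$, so that the threshold is $\ell^2/2$. Conditionally on counts as above, $\Sigma$ is a sum of independent indicators. Its mean is at least $7\ell^2/8$ if $w_d(2\delta)\ge\tau$, and at most $\ell^2/4$ if $w_d(\delta/2)<\tau/8$. Chernoff's bound proves both claims.

Suppose that $d\tau<\ell^2$. Then $u=1$ and $e^{-a}<\ell^2/d_0$, so $a\ge\ell^{2/3}/2$. The probabilities in (7) are now negligible. Outside a negligible event we have $dw_d(2\delta)\le\Sigma\le dw_d(\delta/2)$, which again gives both claims. A union bound over the $O(\ell^2)$ pairs finishes the proof. ∎

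Always $\|\hat f\|_\infty\le C\ell$, and the memory is at most $CN\ell^3$. We may therefore ignore negligible events and condition on an outcome of Step 1 satisfying Lemma 3.

Fix $\rho\in\mathcal F_\nu$. Put $\bar q=\min\{q,p\}$, $K=K_\nu$ and
$$v_d=\frac1d\sum_{I\in\Lambda_d}\min\{1,\Delta_I/\sigma_d\}^p.$$
The definition and (6) give
$$w_d(t)\le v_d\quad(t\ge\sigma_d),\qquad v_d\le\min\big\{1,C(K/d)^{\bar q(\alpha+1/2)}\big\}.\tag{8}$$
If $\lambda_d<\infty$, then (7) and Lemma 3 yield
$$E|\mathcal T_d|\le d\big(w_d(\lambda_d/2)+\tau/4\big)\le3d\,w_d(\lambda_d/2)\le3dv_d.\tag{9}$$
The bound $E|\mathcal T_d|\le3dv_d$ is trivial if $\lambda_d=\infty$.

**Proposition 2.** *The risk bounds in Theorem 1(a) hold.*

*Proof.* Let $e_d=\sum_{I\in\Lambda_d}(\mathbf 1_{\{I\in\mathcal T_d\}}\hat g_I-g_I)$. Then
$$\hat f-f_\rho=\sum_{I\in\Lambda_{d_0}}(\hat f_I-f_I)+\sum_de_d+(f_{2^sd_1}-f_\rho).\tag{10}$$
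Except with negligible probability, a probe at level $d$ in Step 3 receives at least $cN/d$ samples. By (5), its error has $p$-th moment at most $C\sigma_d^p$. The first term of (10) thus contributes at most $C\sigma_{d_0}\le C\varepsilon_\nu$. Since Step 3 uses fresh data,
$$E\|e_d\|_p^p\le\frac Cd\sum_{I\in\Lambda_d}\Big(\sigma_d^pP(I\in\mathcal T_d)+\Delta_I^pP(I\notin\mathcal T_d)\Big).$$
By (9), the first summands contribute at most $C\sigma_d^pv_d$. Among the second summands, so do the cells with $\Delta_I<2A\sigma_d$, by the definition of $v_d$. So do the cells with $\Delta_I\ge2\lambda_d$, since there are at most $dv_d$ of them and (7) gives $\Delta_I^pP(I\notin\mathcal T_d)\le C\sigma_d^p$.

Each remaining cell has $2\delta\le\Delta_I<4\delta$ for an unflagged height $\delta=a\sigma_d$. This height contributes at most $C\delta^pw$, where $w=w_d(2\delta)<\tau$ by Lemma 3. There are two cases.

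- The heights with $w<e^{-a}$ contribute in total at most
$$C\sigma_d^p\sum_aa^p\min\{v_d,e^{-a}\}\le C\sigma_d^pv_d\log^p(e/v_d),$$
as one sees by splitting the dyadic sum at $a=\log(e/v_d)$. This expression is read as zero if $v_d=0$.

- For the other heights, $1/d\le w<w^*$. By (6), the first inequality of (4) holds with $\mu=\nu$. The second must therefore fail, so $\delta^pw<(\varepsilon_\nu/\ell^2)^p$.

There are $O(\ell)$ heights per level and $O(\ell)$ levels. Hence
$$\sum_dE\|e_d\|_p\le C\sum_d\sigma_dv_d^{1/p}\log(e/v_d)+C\varepsilon_\nu.\tag{11}$$
By boundedness and (6), the last term of (10) satisfies
$$\|f_{2^sd_1}-f_\rho\|_p\le C(N/\ell^2)^{-\alpha\bar q/p}.\tag{12}$$

Suppose first that $q(2\alpha+1)>p$. Choose $\gamma<1$ with $\gamma\bar q(2\alpha+1)>p$, and use $v^{1/p}\log(e/v)\le C_\gamma v^{\gamma/p}$ for $v\le 1$. By (8), the terms in (11) are dominated by a sequence decaying geometrically on both sides of $d=K$. Their sum is at most $C_\nu\sigma_K=C_\nu\varepsilon_\nu$. Also, (12) is $o(\varepsilon_\nu)$. This proves the bound without logarithms.

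In general, each term in (11) is at most $C\ell\sigma_dv_d^{1/p}+1/N$. It suffices to show that $\sigma_dv_d^{1/p}\le C\varepsilon_\nu$ and that the last term of (10) has norm at most $C\ell\varepsilon_\nu$. If $q(2\alpha+1)\ge p$, these follow from (8) and (12), because $\alpha\bar q/p\ge\theta$ and $\theta\le1/2$. Otherwise $q<p$, and (8) gives
$$\sigma_d^pv_d\le C\sigma_d^{p-q}d^{-\alpha q},\tag{13}$$
whose right side increases with $d$.

If $\alpha q<1$, the right side of (13) equals $C\varepsilon_\nu^p$ at $d=N$, and (12) again suffices. If $\alpha q\ge1$, it equals $C\varepsilon_\nu^p$ at $d=\varepsilon_\nu^{-1/\beta}$. For larger $d$ we use
$$\sigma_dv_d^{1/p}\le\Big(\frac1d\sum_I\Delta_I^p\Big)^{1/p}\le Cd^{1/q-1/p}d^{-\alpha}=Cd^{-\beta}.$$
The same estimate gives $\|f_{2^sd}-f_d\|_p\le Cd^{-\beta}$ for every $d\in\mathbb D$. Summing over $d>d_1$ bounds the last term of (10) by $C(N/\ell^2)^{-\beta}\le C\ell\varepsilon_\nu$, since $\beta\ge\theta$. ∎

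**Proposition 3.** *The memory bounds in Theorem 1(a) hold.*

*Proof.* Since $J\ge a^2/(2\ell^2)$, a sweep assigns at most $1+2\ell^2d^2/(N\delta^2)$ cells to a window.

In Step 1, the number actually probed is binomial with mean at most $1+2\ell^4\mathsf D(d,\delta,w^*)$. By (4) and Lemma 1, applied with both indices equal to the $\mu$ of (4), this is at most $\ell^CD_{\mathcal I}$. Chernoff's bound controls all windows simultaneously. There are $O(\ell^2)$ sweeps and each probe takes $O(\ell)$ bits, so Step 1 uses at most $\ell^CD_{\mathcal I}$ bits, except with negligible probability.

In Step 2, Lemma 3 gives $w_d(\lambda_d/2)\ge w^*/8$. By (6), it follows that $\lambda_d(w^*)^{1/q}d^\alpha\le C$ for the true index $\nu=(\alpha,q)$. The pattern $(d,\lambda_d,w^*)$ also satisfies (4) for some $\mu\in\mathcal I$. Lemma 1 gives $d^2/(N\lambda_d^2)\le\ell^CL_{\mathcal I}(\nu)$, which bounds the cost of the full sweeps.

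By (9), the stored cells and Step 3 take at most $C\ell(d_0+\sum_ddv_d)$ bits in expectation. We have $d_0\le K\le L_{\mathcal I}(\nu)$. If $\bar q(2\alpha+1)\ge2$, then (8) gives $dv_d\le CK$. Otherwise $\alpha q<1$ and $\theta=\alpha q/p$, so Proposition 1(i) gives $L_{\mathcal I}(\nu)\ge N\ge dv_d$.

Finally, if $f_\rho=0$, Lemma 3 shows that no pair is flagged. Steps 2 and 3 then use $N^{o(1)}$ bits. ∎

### 4.3 Memory lower bounds

Write $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. The following is a standard form of Hellinger subadditivity, related to the inequalities in [3, 10]. We include its short proof.

**Lemma 4.** *Let $P$ and $Q$ be the laws of two finite Markov chains $(Z_i)_{i=0}^m$ with the same initial state and with kernels $P_i$ and $Q_i$. Put*
$$\eta=\sum_iE_PH^2\big(P_i(\cdot|Z_{i-1}),Q_i(\cdot|Z_{i-1})\big).$$
*Then $P(B)\le eQ(B)+10\sqrt\eta$ for every event $B$.*

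*Proof.* Assume $\eta\le1$. Let $H_i^2$ be the $i$-th conditional Hellinger distance above, and put $z_i=\sqrt{Q_i(Z_i|Z_{i-1})/P_i(Z_i|Z_{i-1})}-1$. Under $P$, given the past, $z_i$ has mean $-H_i^2/2$ and second moment at most $H_i^2$. By orthogonality of martingale increments,
$$E\sum_i z_i^2\le\eta,\qquad E\Big|\sum_i z_i\Big|\le\sqrt\eta+\eta/2.$$
With probability at least $1-10\sqrt\eta$, both $\sum z_i^2$ and $|\sum z_i|$ are at most $1/4$. On this event $|z_i|\le1/2$, and the log-likelihood ratio of the path is $2\sum\log(1+z_i)\ge2\sum(z_i-z_i^2)\ge-1$. ∎

Fix a nonzero smooth function $0\le\psi\le1$ supported in $(0,1)^s$. Let $(d,\delta,w)\in\mathcal P$ with $d\in\mathbb D$ and $\delta\le1/(4\ell)$. Let $\psi_k$ be $\psi$ rescaled to the $k$-th cell $I_k$ of $\Lambda_d$. For $\omega\in[-1,1]^d$, put
$$F_\omega=\delta\sum_k\omega_k\psi_k.$$
Under $\rho_\omega$, let $x$ be uniform and let $y\in\{-1,1\}$ have conditional mean $F_\omega(x)$. We write $\omega^{k\pm}$ for $\omega$ with its $k$-th coordinate replaced by $\pm1$. A *random* $\omega$ has independent coordinates, equal to $1$ and $-1$ with probability $w/2$ each and to $0$ otherwise.

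Consider a deterministic learner with at most $2^{M+1}$ states at each time, started in a fixed state. Let $Q^t_\omega$ be the law of its state after $t$ samples from $\rho_\omega$, and put
$$\Gamma=257\,\delta^2\ell^2(M+1).$$
We first change one bump, by an information argument of the type used in [3, 17].

**Lemma 5.** *For $t\le d$ and every $\omega$, we have $\sum_k\sum_\pm H^2(Q^t_\omega,Q^t_{\omega^{k\pm}})\le\Gamma$.*

*Proof.* By joint convexity of $H^2$, we may condition on the inputs and then average. The probability that some cell contains more than $\ell$ inputs is at most $d/\lfloor\ell\rfloor!$. This is negligible, so such inputs contribute at most $\delta^2$ to the sum.

Fix any other inputs. Let $Y_k$ be the vector of outputs in $I_k$, and let $W$ be the final state. The likelihood ratio $X$ of $\omega^{k\pm}$ with respect to $\omega$ depends only on $Y_k$. It is a product of at most $\ell$ factors in $[1-4\delta,1+4\delta]$, so $|X-1|\le8\delta\ell$. By $H^2\le\chi^2$ and Pinsker's inequality, the conditional squared Hellinger distance is at most
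$$E\big(E[X|W]-1\big)^2\le2(8\delta\ell)^2\,\mathrm I(Y_k;W),$$
where $\mathrm I$ denotes mutual information under $\omega$. The $Y_k$ are independent, so $\sum_k\mathrm I(Y_k;W)$ is at most the entropy of $W$, which is at most $M+1$. Summing over $k$ and the two signs proves the claim. ∎

We next insert all bumps at once. The first half of the proof tracks posterior means, as was done for uniformity testing in [7]. Lemma 5 supplies the additional factor $w$ that we need.

**Lemma 6.** *For $n\le d$ and random $\omega$, we have $EH^2(Q^n_0,Q^n_\omega)\le6w\Gamma$.*

*Proof.* Let $\bar Q^t=EQ_\omega^t$, and let $\bar\omega=E[\omega|W_t]$ under the joint law of $\omega$ and the data. Conditioning also on the coordinates other than $k$ can only increase $E\bar\omega_k^2$. With $Q_\pm=Q^t_{\omega^{k\pm}}$, Bayes' formula therefore gives
$$E\bar\omega_k^2\le\frac w2E\sum_z\frac{(Q_+(z)-Q_-(z))^2}{Q_+(z)+Q_-(z)}\le w\,EH^2(Q_+,Q_-).$$
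The triangle inequality through $Q^t_\omega$ and Lemma 5 yield $\sum_kE\bar\omega_k^2\le2w\Gamma$.

Given $W_t$, the next sample has law $\rho_{\bar\omega}$, and
$$\mathrm{KL}(\rho_{\bar\omega}\|\rho_0)\le\|F_{\bar\omega}\|_2^2\le\frac{\delta^2}{d}\sum_k\bar\omega_k^2.$$
Data processing and the chain rule now give
$$\mathrm{KL}(\bar Q^{t+1}\|Q_0^{t+1})\le\mathrm{KL}(\bar Q^t\|Q_0^t)+2w\Gamma\delta^2/d.$$
Since $n\le d$ and $H^2\le\mathrm{KL}$, we get $H^2(Q_0^n,\bar Q^n)\le2w\Gamma$.

Let $\omega'$ be an independent copy of $\omega$, and let $\omega^{(k)}$ be $\omega$ with $\omega_k$ replaced by $\omega_k'$. Convexity and the Efron–Stein inequality, applied to each $\sqrt{Q^n_\omega(z)}$, give
$$EH^2(Q^n_\omega,\bar Q^n)\le EH^2(Q^n_\omega,Q^n_{\omega'})\le\sum_kEH^2(Q^n_\omega,Q^n_{\omega^{(k)}}).$$
The $k$-th distance vanishes when $\omega_k=\omega_k'=0$. By symmetry, its expectation is at most twice its expectation restricted to $\{\omega'_k\ne0\}$. The last sum is thus at most
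$$w\sum_k\sum_\pm EH^2(Q^n_\omega,Q^n_{\omega^{k\pm}})\le w\Gamma.$$
The triangle inequality through $\bar Q^n$ gives the bound $2(2w\Gamma+w\Gamma)$. ∎

**Proposition 4.** *Consider a learner as in Theorem 1(b). For $\mu,\nu\in\mathcal I$ and $\pi\in\mathcal M_\mu\cap\mathcal P_\nu$,*
$$1+\operatorname{Mem}(\rho_0)\ge\ell^{-C}\mathsf D(\pi),\qquad 1+\sup_{\rho\in\mathcal F_\nu}\operatorname{Mem}(\rho)\ge\ell^{-C}\mathsf L(\pi).$$

*Proof.* By Lemma 1, we may assume that $d\in\mathbb D$ and that all seven inequalities hold with a factor $\ell^{b+2}$ to spare. In particular,
$$\delta\le\ell^{-2},\qquad w\le\ell^{-2},\qquad dw\ge\ell^2,\qquad h:=\delta w^{1/p}\ge\ell^{b+2}\varepsilon_\mu.$$
Call $\omega\in\{-1,0,1\}^d$ *typical* if it has between $dw/2$ and $2dw$ nonzero coordinates. A random $\omega$ is typical except with negligible probability.

For typical $\omega$, we have $\|F_\omega\|_p\ge ch$. Approximating by zero when $d'\le d$ and by Taylor polynomials when $d'>d$, we also obtain
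$$\inf_{g\in V_{d'}}\|F_\omega-g\|_q\le C\delta w^{1/q}\min\{1,(d/d')^{r/s}\}.$$
Hence $\rho_\omega\in\mathcal F_\mu\cap\mathcal F_\nu$. By scaling, the $B^{s\alpha}_{q,\infty}$ norm of $F_\omega$ is likewise $O(\delta w^{1/q}d^\alpha)=o(1)$ for both indices, as is its total variation when the index is $(1/s,1)$. By Markov's inequality, for typical $\omega$ and for $\omega=0$,
$$P_\omega\big(\|\hat f-F_\omega\|_p\le h/\ell\big)\ge1-1/\ell.\tag{14}$$

For an integer $M$, modify the learner so that it enters an absorbing overflow state as soon as its string exceeds $M$ bits. It then has at most $2^{M+1}$ states, and it agrees with the original learner unless it overflows. Cut the stream into $m\le2N/d$ windows of length at most $d$. For a fixed seed and fixed $\omega$, the states at the ends of the windows form a Markov chain. Lemmas 5 and 6 apply to each of its transitions, from every state. Below we apply Lemma 4 for each seed and then average, using Jensen's inequality.

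*Detection.* Take $M=\lceil10\operatorname{Mem}(\rho_0)\rceil$, which we may assume finite. Let $B$ be the event that there is no overflow and $\|\hat f\|_p\le h/\ell$. By Markov's inequality and (14),
$$P_0(B)\ge0.9-o(1),\qquad EP_\omega(B)=o(1).$$
Apply Lemma 4 with $P=P_0$ and $Q=P_\omega$. The law of the states under $P_0$ does not depend on $\omega$, so Lemma 6 gives $E\eta\le6mw\Gamma$. Consequently $mw\Gamma\ge c$, that is,
$$M+1\ge c\ell^{-2}\frac{d}{N\delta^2w}.$$

*Location.* Take $M=\lceil10\sup_{\mathcal F_\nu}\operatorname{Mem}\rceil$, again assumed finite, and put $\zeta=\delta\|\psi\|_pd^{-1/p}/2$. Let $B_k$ be the event that there is no overflow and $\|\hat f\mathbf 1_{I_k}\|_p<\zeta$. Call $I_k$ *wrong* if $\|(\hat f-F_\omega)\mathbf 1_{I_k}\|_p\ge\zeta$.

On the event in (14), at most $Cdw/\ell^2$ cells are wrong. If there is no overflow, $B_k$ holds for every cell with $\omega_k=0$ that is not wrong. Therefore
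$$\frac1d\sum_kEP_\omega(B_k)\ge0.9-o(1).$$
If $\omega_k=1$ and $B_k$ holds, then $I_k$ is wrong. For typical $\omega$, there are at most $2dw$ such cells even when the event in (14) fails. Therefore
$$\frac1d\sum_kEP_{\omega^{k+}}(B_k)=\frac2{dw}E\,\#\{k:\omega_k=1,\ B_k\text{ holds}\}\le\frac C{\ell^2}+\frac4\ell+o(1)=o(1).$$
Apply Lemma 4 with $P=P_\omega$, $Q=P_{\omega^{k+}}$ and $B=B_k$. The law of the states under $P_\omega$ does not depend on $k$, so by Lemma 5 the average of $\eta$ over $k$ is at most $m\Gamma/d$. Consequently $m\Gamma/d\ge c$, that is,
$$M+1\ge c\ell^{-2}\frac{d^2}{N\delta^2}.$$
This proves both inequalities. ∎

### 4.4 Proof of Theorem 1

Part (a) consists of Propositions 2 and 3.

For part (b), apply the first inequality of Proposition 4 with both indices equal to $\mu$, and maximize over $\mu\in\mathcal I$ and $\pi\in\mathcal M_\mu$. This gives $1+\operatorname{Mem}(\rho_0)\ge\ell^{-C}D_{\mathcal I}$. Maximizing the second inequality over $\mu$ and $\pi$ gives $1+\sup_{\mathcal F_\nu}\operatorname{Mem}\ge\ell^{-C}L_{\mathcal I}(\nu)$. Since $\rho_0\in\mathcal F_\nu$, both bounds apply to the supremum over $\mathcal F_\nu$. Finally, $L_{\mathcal I}(\nu)\ge N^{1/(2\alpha_1+1)}$, so the additive $1$ can be dropped after enlarging $C$. ∎
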